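\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\renewcommand\P{\operatorname{\mathbf{P}}}
\newcommand\E{\operatorname{\mathbf{E}}}

\begin{document}
\title{Two-sided optimal stopping for L\'evy processes:\\ verification through passage times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the verification theorem of Mordecki and Oli\'u Eguren.
The theorem solves a discounted stopping problem for a L\'evy process when the reward is represented outside an interval,
and dominated inside it, by means of two monotone averaging functions.
The candidate value function is written as an integral of Laplace transforms of passage times,
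and one application of the strong Markov property completes the proof.
Short proofs are also given, under the original hypotheses, of their formula for the angle at a threshold
and of their solution for the reward $|x|$ and a compound Poisson process with two-sided exponential jumps.
\end{abstract}

\section{Introduction}

Solutions of stopping problems in terms of the overall maximum go back to \cite{DLT} for random walks
and to \cite{Mordecki} for L\'evy processes.
\cite{Surya} treated general one-sided problems by writing the reward as the mean of an \emph{averaging function} of the maximum.
Two-sided problems call for a second function, evaluated at the minimum.
The two terms are added in \cite{MS}, whereas \cite{CST} take the larger one.
The verification theorem for the sum is the main result of \cite{MO}.
Its proof there has two parts.
The upper bound uses the excessivity of expected suprema (\citealp{FK}; \citealp{CST}),
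the associated supermartingale, and optional sampling, which in turn needs regularity of the paths of that supermartingale.
Attainment is a separate computation, in which the suprema and an exponential time are restarted at the exit from an interval.

Our aim is to replace both parts by one observation.
The candidate value function is the price of a family of contracts,
each paying one unit when the process first passes a level outside the interval.
Starting to watch the process later cannot bring a payment forward,
and starting at the exit from the interval delays none.
The resulting proof uses only Tonelli's theorem and the strong Markov property.
It involves no excessive functions, martingales or limits.
The exponential time is eliminated in the first step and never has to be restarted.

The closest arguments that we know are Lemmas 3.1--3.2 of \cite{Bog} and, for Dynkin games, Lemmas 1--2 of \cite{AMS}.
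They already avoid optional sampling, by comparing a supremum with its part after an arbitrary stopping time;
a comparison of this kind is also behind the stopping signals of \cite{BF}.
That idea is theirs. Our contribution is to make the comparison level by level,
which removes the computation with restarted suprema on which those lemmas rest.
The two facts used about a single passage time are classical.
One is its relation with the law of the supremum, exploited for diffusions by \cite{AM}.
The other is its behaviour under time shifts, familiar from potential theory \citep{BG}.
A different approach to verification, through stopping at Poisson times of growing intensity, is developed by \cite{LR}.

Section \ref{s:main} contains the verification theorem and its complete proof.
The other two theorems of \cite{MO} are reproved afterwards:
the angle formula in Section \ref{s:angle}, and the compound Poisson example in Section \ref{s:example}.

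\section{The verification theorem}\label{s:main}

Throughout, $X=\{X_t\colon t\geq0\}$ is a real L\'evy process with c\`adl\`ag paths,
relative to a filtration $(\F_t)_{t\geq 0}$ satisfying the usual conditions.
It starts at $x$ under $\P_x$.
We write $\M$ for the class of stopping times with values in $[0,\infty]$.
The strong Markov property \citep[Thm.~I.32]{Protter} says that,
for $\tau\in\M$ and a measurable path functional $H$ with values in $[0,\infty]$,
\begin{equation}\label{eq:markov}
\E_x\bigl(H(X_{\tau+\cdot})\mid\F_\tau\bigr)=h(X_\tau)\quad\text{on }\{\tau<\infty\},
\qquad\text{where } h(y)=\E_yH(X).
\end{equation}
Fix $r>0$, let $e_r$ be an exponential time of rate $r$ independent of $X$, and put
\[
I=\inf_{0\leq t\leq e_r}X_t,\qquad M=\sup_{0\leq t\leq e_r}X_t.
\]
The problem is to maximize $\E_x(e^{-r\tau}g(X_\tau))$ over $\tau\in\M$.
Discounted quantities are zero at time $\infty$, and $\inf\emptyset=\infty$.

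\begin{theorem}[Mordecki and Oli\'u Eguren]\label{t:main}
Let $g\colon\R\to[0,\infty)$ be continuous and let $-x_1<0<x_2$.
Let $Q_1$ be continuous, non-increasing and zero on $[-x_1,\infty)$,
and let $Q_2$ be continuous, non-decreasing and zero on $(-\infty,x_2]$.
Suppose that
\[
V(x)=\E_xQ_1(I)+\E_xQ_2(M)
\]
satisfies $V=g$ outside $(-x_1,x_2)$ and $V\geq g$ on $[-x_1,x_2]$. Set
\begin{equation}\label{eq:tau}
\tau^*=\inf\{t\geq0\colon X_t\notin(-x_1,x_2)\}.
\end{equation}
Then, for every $x\in\R$,
\[
V(x)=\sup_{\tau\in\M}\E_x\bigl(e^{-r\tau}g(X_\tau)\bigr)=\E_x\bigl(e^{-r\tau^*}g(X_{\tau^*})\bigr).
\]
\end{theorem}

Note that $Q_1,Q_2\geq0$. For a time $s\in[0,\infty]$ and a level $a>0$, define
\[
T_i(s,a)=\inf\{t\geq s\colon Q_i(X_t)>a\},
\qquad
Z_s=\sum_{i=1}^2\int_0^\infty e^{-rT_i(s,a)}\,da.
\]
By right continuity the infimum in $T_i(0,a)$ may be taken over rational $t$.
So $T_i(0,a)$ is jointly measurable in $a$ and the path, and $Z_0=H(X)$ for a measurable functional $H\geq 0$.

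\begin{lemma}\label{l:key}
For all $x\in\R$ and $\tau\in\M$, we have $\E_x\bigl(e^{-r\tau}V(X_\tau)\bigr)=\E_xZ_\tau$.
\end{lemma}

\begin{proof}
Let $S_i=\sup_{0\leq t\leq e_r}Q_i(X_t)$.
Continuity and monotonicity give $S_1=Q_1(I)$ and $S_2=Q_2(M)$. We have
\[
\{T_i(0,a)<e_r\}\subset\{S_i>a\}\subset\{T_i(0,a)\leq e_r\},
\]
and, given $X$, both outer events have probability $e^{-rT_i(0,a)}$. By Tonelli's theorem,
\begin{equation}\label{eq:layers}
V(x)=\sum_{i=1}^2\int_0^\infty\P_x(S_i>a)\,da=\E_xZ_0=\E_xH(X).
\end{equation}
On $\{\tau<\infty\}$ the passage times of the path $X_{\tau+\cdot}$ are $T_i(\tau,a)-\tau$,
so $Z_\tau=e^{-r\tau}H(X_{\tau+\cdot})$.
Since $Z_\infty=0$, the claim follows from \eqref{eq:markov} and \eqref{eq:layers}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $\tau\in\M$. As $g\leq V$ and $T_i(\tau,a)\geq T_i(0,a)$,
\begin{equation}\label{eq:chain}
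\E_x\bigl(e^{-r\tau}g(X_\tau)\bigr)\leq\E_x\bigl(e^{-r\tau}V(X_\tau)\bigr)=\E_xZ_\tau\leq\E_xZ_0=V(x).
\end{equation}
Now take $\tau=\tau^*$.
The first inequality is an equality, because right continuity gives $X_{\tau^*}\notin(-x_1,x_2)$ when $\tau^*<\infty$.
So is the second, because $Q_i(X_t)=0$ for $t<\tau^*$, and therefore $T_i(\tau^*,a)=T_i(0,a)$ for all $a>0$.
\end{proof}

\begin{remark}\rm
The chain \eqref{eq:chain} also identifies all optimal rules, in the spirit of \cite{BF}.
By monotonicity $V(x)\leq g(x\wedge(-x_1))+g(x\vee x_2)$, so all its terms are finite.
If $Q_i(X_t)=c>0$ for some $t<\tau$, the levels $a<c$ give $Z_0-Z_\tau\geq c(e^{-rt}-e^{-r\tau})>0$.
Hence $\tau$ is optimal at $x$ if and only if, $\P_x$-almost surely,
$V(X_\tau)=g(X_\tau)$ on $\{\tau<\infty\}$ and $Q_1(X_t)=Q_2(X_t)=0$ for all $t<\tau$.
\end{remark}

\section{On the angle at a threshold}\label{s:angle}

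The angle formula is obtained in \cite{MO} by estimating a second difference on three regions.
It is enough to differentiate under the expectation.
Below, $f'(x\pm)$ denote the one-sided derivatives of $f$ at $x$.

\begin{theorem}\label{t:angle}
Let $Q$ be continuous on $\R$, zero on $(-\infty,x_0]$ and of class $C^2$ on $[x_0,\infty)$.
Suppose that, for some $A,\alpha>0$, we have $|Q''(y)|\leq Ae^{\alpha y}$ for $y\geq x_0$, and $\E_0e^{\alpha X_1}<e^r$.
Then $W(x)=\E_xQ(M)$ has one-sided derivatives at every $x\in\R$, and
\[
W'(x+)-W'(x-)=Q'(x_0+)\P_x(M=x_0).
\]
In particular, the angle is $Q'(x_0+)\P_0(M=0)$ at $x_0$, and zero at every $x>x_0$.
\end{theorem}

\begin{proof}
By the Wiener--Hopf factorization, $M$ and $X_{e_r}-M$ are independent \citep[Thm.~VI.5]{Bertoin}. Thus
\[
\E_0e^{\alpha M}\,\E_0e^{\alpha(X_{e_r}-M)}=\E_0e^{\alpha X_{e_r}}
=\int_0^\infty re^{-rt}\bigl(\E_0e^{\alpha X_1}\bigr)^t\,dt<\infty,
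\]
and $\E_0e^{\alpha M}<\infty$.
Integrating the bound on $Q''$ gives $|Q(y)|+|Q'(y\pm)|\leq Ce^{\alpha y}$ on $\R$, for some $C$.
So $W(x)=\E_0Q(x+M)$ is finite, and the difference quotients of $Q$ at $x+M$, with steps of size at most one,
are bounded by $Ce^{\alpha(x+1+M)}$.
Dominated convergence yields $W'(x\pm)=\E_xQ'(M\pm)$.
Finally, $Q'(y+)-Q'(y-)$ equals $Q'(x_0+)$ at $y=x_0$ and vanishes elsewhere.
\end{proof}

\section{An application}\label{s:example}

Let $X$ be a compound Poisson process whose downward and upward jumps arrive at rates $\lambda_1,\lambda_2>0$
and have exponential sizes with parameters $\alpha_1,\alpha_2>0$, respectively. The reward is $g(x)=|x|$.
We use the averaging functions found in \cite{MO}, and their way of checking $V\geq g$.
The saving is that the same computation also gives $V=g$ outside the interval.

\subsection{The laws of the extremes}

For $-\alpha_1<z<\alpha_2$ we have $\E_0e^{zX_t}=e^{t\psi(z)}$, where
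\[
\psi(z)=\frac{\lambda_2z}{\alpha_2-z}-\frac{\lambda_1z}{\alpha_1+z}.
\]
The equation $\psi(z)=r$ has two roots, $-r_1\in(-\alpha_1,0)$ and $r_2\in(0,\alpha_2)$.
It is well known that, for $y\geq0$,
\begin{equation}\label{eq:tails}
\P_0(-I>y)=\Bigl(1-\frac{r_1}{\alpha_1}\Bigr)e^{-r_1y},\qquad
\P_0(M>y)=\Bigl(1-\frac{r_2}{\alpha_2}\Bigr)e^{-r_2y}.
\end{equation}
We recall the standard argument. Let $T$ be the first passage time above $y$.
Given $T<\infty$, the overshoot is exponential with parameter $\alpha_2$ and independent of $T$.
Stop the martingale $e^{r_2X_t-rt}$, which is at most $e^{r_2y-rt}$ on $\{t<T\}$, at $T\wedge t$ and let $t\to\infty$.
This gives $1=e^{r_2y}\frac{\alpha_2}{\alpha_2-r_2}\E_0e^{-rT}$, and $\E_0e^{-rT}=\P_0(M>y)$.
For the infimum, consider $-X$.

From now on $\{i,j\}=\{1,2\}$. Define the positive constants
\[
E_i=\frac1{r_i}-\frac1{\alpha_i},\qquad
F_i=\frac{\alpha_i(r_1+r_2)}{r_i(\alpha_i+r_j)},\qquad
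G_i=F_i-1=\frac{r_j(\alpha_i-r_i)}{r_i(\alpha_i+r_j)}.
\]
Then $G_1G_2<1$, and \eqref{eq:tails} gives
\begin{equation}\label{eq:moments}
\E_0I=-E_1,\quad \E_0M=E_2,\quad \E_0e^{r_2I}=1/F_1,\quad \E_0e^{-r_1M}=1/F_2.
\end{equation}

\subsection{The solution}

\begin{theorem}[Mordecki and Oli\'u Eguren]\label{t:example}
Write $b_i=e^{-r_iu}$. The equation
\begin{equation}\label{eq:u}
u=\frac{E_1+E_2+E_1F_2b_1+E_2F_1b_2+(E_1G_2+E_2G_1)b_1b_2}{1-G_1G_2b_1b_2}
\end{equation}
has exactly one positive root $u$. For this root, put
\begin{equation}\label{eq:constants}
x_i=\frac{E_i(1-b_1b_2)+F_iub_j}{1+G_ib_1b_2+F_ib_j},\qquad
D_i=\frac{x_i-b_jx_j}{1-b_1b_2}.
\end{equation}
Then $x_1,x_2>0$ and $x_1+x_2=u$.
For the process of this section and $g(x)=|x|$, the rule \eqref{eq:tau} is optimal and the value function is
\[
V(x)=\begin{cases}
D_1e^{-r_1(x+x_1)}+D_2e^{r_2(x-x_2)},&-x_1\leq x\leq x_2,\\
|x|,&\text{otherwise.}
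\end{cases}
\]
\end{theorem}

\begin{proof}
The right side of \eqref{eq:u} is positive, continuous and decreasing in $u\geq0$,
so there is exactly one positive root. We first show that
\begin{equation}\label{eq:relations}
D_i>0,\qquad x_i=D_i+b_jD_j=E_i+F_ib_jD_j,\qquad x_1+x_2=u.
\end{equation}
The positive numbers $d_i=(E_i+G_iE_jb_j)/(1-G_1G_2b_1b_2)$ satisfy $d_i=E_i+G_ib_jd_j$. Set
\[
y_i=d_i+b_jd_j=E_i+F_ib_jd_j.
\]
Then $y_1+y_2=(1+b_1)d_1+(1+b_2)d_2$ is the right side of \eqref{eq:u}, so it equals $u$.
The first expression for $y_i$ gives $(1-b_1b_2)d_i=y_i-b_jy_j$, and the second then becomes
\[
(1-b_1b_2)(y_i-E_i)=F_ib_j(u-y_i-b_iy_i).
\]
Solving for $y_i$ and comparing with \eqref{eq:constants}, we find $y_i=x_i$ and then $d_i=D_i$.
This proves \eqref{eq:relations}.

Let $\varphi_1(x)=D_1e^{-r_1(x+x_1)}$ and $\varphi_2(x)=D_2e^{r_2(x-x_2)}$, and define
\[
q_1(x)=-x-E_1-F_1\varphi_2(x),\qquad q_2(x)=x-E_2-F_2\varphi_1(x).
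\]
By \eqref{eq:relations}, $q_1$ decreases and vanishes at $-x_1$, while $q_2$ increases and vanishes at $x_2$.
So $Q_i=\max(q_i,0)$ has the shape required in Theorem \ref{t:main}. By \eqref{eq:moments},
\begin{equation}\label{eq:upper}
\E_xQ_2(M)\geq\E_xq_2(M)=x-\varphi_1(x),\quad\text{with equality for }x\geq x_2.
\end{equation}
For $x\leq x_2\leq y$, \eqref{eq:tails} gives $\P_x(M>y)=e^{r_2(x-x_2)}\P_{x_2}(M>y)$. Therefore
\begin{equation}\label{eq:inside}
\E_xQ_2(M)=e^{r_2(x-x_2)}\bigl(x_2-b_1D_1\bigr)=\varphi_2(x)\quad\text{for }x\leq x_2.
\end{equation}
Symmetrically, $\E_xQ_1(I)\geq-x-\varphi_2(x)$ with equality for $x\leq-x_1$,
and $\E_xQ_1(I)=\varphi_1(x)$ for $x\geq-x_1$.
Together with \eqref{eq:upper} and \eqref{eq:inside}, this shows that $\E_xQ_1(I)+\E_xQ_2(M)$ equals $|x|$ outside $(-x_1,x_2)$,
and equals $\varphi_1(x)+\varphi_2(x)\geq|x|$ on $[-x_1,x_2]$.
Theorem \ref{t:main} now applies.
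\end{proof}

\begin{remark}\rm
Theorem \ref{t:angle}, with any $\alpha\in(0,r_2)$, gives the angle $q_2'(x_2)r_2/\alpha_2>0$ at $x_2$,
and the same reasoning for $-X$ treats $-x_1$.
This recovers the failure of smooth pasting observed in \cite{MO}.
\end{remark}

\end{document}
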